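\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ThreeSAT}{\texttt{\textup{3-SAT}}}

\title{A Short Proof of the Hardness of Nash Social Welfare\\ under Two-Sided Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a many-to-one matching of workers to firms, the Nash social welfare is the geometric mean of the utilities on both sides. Jain and Vaish proved that maximizing it is NP-hard even if every firm has capacity $2$, every value is $0$, $1$ or $2$, and every agent has degree at most $3$. We give a simpler proof of this theorem, under the same restrictions. After the textbook step of splitting the variables of a \ThreeSAT{} formula, the formula itself is the matching instance: its variables are the firms, its clauses are the workers, and there are no other agents. The analysis comes down to the inequality $6<8$.
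\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Two-sided matching models markets in which workers care about their employers and employers care about their workers~\citep{GS62}. A natural way to weigh the interests of all participants is to maximize the geometric mean of their utilities. This objective, the \emph{Nash social welfare}~\citep{N50}, is well known for its fairness and efficiency properties in the allocation of goods~\citep{CKM+19}.

\citet{JV24} began the study of its complexity in two-sided markets. If each firm hires at most one worker, the problem is a weighted bipartite matching problem. Their main theorem says that it becomes NP-hard as soon as firms may hire two workers, even with values in $\{0,1,2\}$ and degrees at most $3$. The purpose of this note is to give a short, self-contained proof of that theorem.

\subsection{Summary of Contributions}

We reduce from \ThreeSAT{}, whose NP-completeness is the only result we import. Matching a clause with one of its variables is read as a request that the variable satisfy the clause. The values are chosen so that a firm and its workers together contribute to the product of utilities a factor of
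\begin{itemize}
  \item $2$ if the firm receives one request,
  \item $8$ if it receives two requests for the same truth value, and
  \item $6$ if it receives two requests for opposite truth values.
\end{itemize}
When all utilities are positive, the number of firms with two workers does not depend on the matching. Maximizing Nash welfare therefore means minimizing the number of firms with contradictory requests, and this number can be zero exactly when the formula is satisfiable.

\paragraph{Comparison with the original proof.}
\citet{JV24} start from the hardness of three-dimensional matching with every element in exactly three triples, and recast that problem as rainbow perfect matching. Their instance has main and dummy firms as well as main and dummy workers. They use the equality case of the AM--GM inequality to determine the firms' utilities, and then follow the dummy workers to recover a rainbow matching. The proof below needs no bounded-degree hardness theorem, no dummy agents and no AM--GM argument. The saving comes from using the workers' preferences. In the original instance every acceptable firm is worth $1$ to a worker. Here the workers' values offset those of the firms, which lets a single firm represent a variable.

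\subsection{Related Work}

Hardness of approximation is known when degrees are not restricted. \citet{FVZ24} show that maximizing Nash welfare is APX-hard for one-sided preferences with values in $\{0,1,2\}$. They reduce from a bounded-occurrence version of \ThreeSAT{}, using two agents per variable, one agent per clause, and two families of dummy agents of unbounded degree. An earlier reduction from satisfiability for three-valued instances, due to \citet{ABF+21}, uses two agents per variable and three per clause. For two-sided preferences, \citet{GSV+24} prove hardness of approximation within a factor of $1.0000759$, even without capacities, and give a $1.33$-approximation algorithm.

Two ingredients of our proof are borrowed. Replacing the occurrences of a variable with copies tied together by a cycle of implications is the standard construction of \citet{T84}. A firm that should take either one worker of value $2$ or two workers of value $1$ already appears in the reduction of \citet{JV24}, and the same choice between one large job and two small ones underlies the hardness of graph balancing~\citep{EKS14}. What we add is the choice of two-sided values that turns the incidence graph of a formula directly into a hard instance.

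\section{Preliminaries}
\label{sec:Preliminaries}

We use the model of \citet{JV24}.

\paragraph{Problem instance.}
There is a set $F$ of $n$ \emph{firms} and a set $W$ of $m$ \emph{workers}, together called \emph{agents}. Firm $f$ has a capacity $c_f$ and a value $v_{f,w}$ for each worker $w$, and worker $w$ has a value $v_{w,f}$ for each firm $f$. All values are nonnegative integers. Call $f$ and $w$ \emph{adjacent} if at least one of $v_{f,w}$ and $v_{w,f}$ is positive. The \emph{degree} of an agent is the number of agents adjacent to it.

\paragraph{Matchings and utilities.}
A \emph{matching} $\mu$ gives each firm $f$ a set $\mu(f)$ of at most $c_f$ workers, these sets being pairwise disjoint. The utility of $f$ is $\sum_{w\in\mu(f)} v_{f,w}$. A worker $w\in\mu(f)$ has utility $v_{w,f}$, and an unmatched worker has utility $0$.

\paragraph{Nash welfare.}
The \emph{Nash product} of $\mu$ is the product of all $n+m$ utilities, and the \emph{Nash social welfare} is its $(n+m)$-th root. A matching that maximizes these quantities is \emph{Nash optimal}. The decision problem asks whether some matching has Nash product at least a given integer $T$. If all workers are matched, then grouping each firm with its workers writes the Nash product as $\prod_{f\in F}\W_f(\mu(f))$, where
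\[
  \W_f(S) := \Big(\sum_{w\in S} v_{f,w}\Big)\cdot\prod_{w\in S} v_{w,f}.
\]

\paragraph{Satisfiability.}
\ThreeSAT{} asks whether a conjunction of nonempty clauses, each with at most three literals, has a satisfying assignment. It is NP-complete~\citep{K72}.

\section{The Hardness Result}
\label{sec:Hardness}

\begin{theorem}[\citealp{JV24}, Theorem 1]
\label{thm:main}
Deciding whether some matching has Nash product at least a given threshold is NP-complete, even if all capacities equal $2$, all values lie in $\{0,1,2\}$, and all agents have degree at most $3$. In particular, finding a Nash optimal matching is NP-hard under these restrictions.
\end{theorem}

We first recall the splitting construction of \citet{T84}. Property~(b) below will ensure that no firm is left without a worker.

\begin{lemma}[\textbf{Splitting variables}]
\label{lem:split}
Any \ThreeSAT{} formula can be turned in polynomial time into an equisatisfiable \ThreeSAT{} formula in which
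\begin{enumerate}
  \item[(a)] every variable occurs three times, in three different clauses, twice with one sign and once with the other, and
  \item[(b)] under any satisfying assignment, every variable supplies the only true literal of some clause.
\end{enumerate}
\end{lemma}

\begin{proof}
Write each clause twice, so that every variable occurs at least twice. For each variable $x$, replace its $k\ge 2$ occurrences with new variables $x_1,\dots,x_k$, keeping the signs, and add the clauses $(\neg x_i\vee x_{i+1})$ for $i=1,\dots,k$, with indices modulo $k$. The added clauses hold exactly when $x_1=\dots=x_k$, so satisfiability is unchanged. Each $x_i$ occurs once in an original clause and once with each sign in the added clauses, which gives~(a). For~(b), if all the copies are true then $x_i$ is the only true literal of $(\neg x_{i-1}\vee x_i)$, and if all are false then $\neg x_i$ is the only true literal of $(\neg x_i\vee x_{i+1})$.
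\end{proof}

\begin{figure}[t]
\centering
\begin{minipage}[c]{0.38\textwidth}
\centering
\begin{tikzpicture}
  \tikzset{firm/.style={rectangle,draw,inner sep=3pt},
           worker/.style={circle,draw,inner sep=2pt},
           val/.style={fill=white,inner sep=1pt,font=\scriptsize}}
  \node[firm,label=left:{$x$}] (x) at (0,0) {};
  \node[worker,label=right:{$(x\vee\cdots)$}] (a) at (2.8,1.1) {};
  \node[worker,label=right:{$(x\vee\cdots)$}] (b) at (2.8,0) {};
  \node[worker,label=right:{$(\neg x\vee\cdots)$}] (c) at (2.8,-1.1) {};
  \draw (x) -- node[val,pos=0.3]{$1$} node[val,pos=0.8]{$2$} (a);
  \draw (x) -- node[val,pos=0.3]{$1$} node[val,pos=0.8]{$2$} (b);
  \draw (x) -- node[val,pos=0.3]{$2$} node[val,pos=0.8]{$1$} (c);
\end{tikzpicture}
\end{minipage}\hfill
\begin{minipage}[c]{0.58\textwidth}
\centering\small
\begin{tabular}{lr}
\toprule
Clauses $S$ matched with $x$ & $\W_x(S)$\\
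\midrule
one clause & $1\cdot 2=2\cdot 1=2$\\
two, with the same sign of $x$ & $(1+1)\cdot 2\cdot 2=8$\\
two, with opposite signs of $x$ & $(1+2)\cdot 2\cdot 1=6$\\
\bottomrule
\end{tabular}
\end{minipage}
\caption{Left: a variable whose majority sign is positive, and its three clauses. Each number is the value that the nearer agent has for the farther one. Right: the joint contribution of the firm and its workers to the Nash product.}
\label{fig:reduction}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Nash product of a given matching can be computed in polynomial time, so the problem is in NP. For hardness, take a formula as in Lemma~\ref{lem:split}, with $n$ variables and $m$ clauses. The \emph{majority sign} of a variable is the sign with which it occurs twice.

Let the variables be the firms, each of capacity $2$, and let the clauses be the workers. For a variable $x$ and a clause $C$, set
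\[
  (v_{x,C},\,v_{C,x}) :=
  \begin{cases}
    (1,2) & \text{if $x$ occurs in $C$ with its majority sign,}\\
    (2,1) & \text{if $x$ occurs in $C$ with the other sign,}\\
    (0,0) & \text{if $x$ does not occur in $C$.}
  \end{cases}
\]
Every agent has degree at most $3$. We claim that the formula is satisfiable if and only if some matching has Nash product at least $T:=2^{2m-n}$.

A matching has positive Nash product exactly when every clause is matched with one of its own variables and every variable receives one or two clauses.\footnote{Such a matching always exists, so the instance also meets the standing assumption of \citet{JV24} that the optimum is nonzero. In the notation of Lemma~\ref{lem:split}, match $(\neg x_i\vee x_{i+1})$ with $x_i$, and match each original clause with any one of its variables.} In that case $m-n$ variables receive two clauses, and the other $2n-m$ receive one. Call a variable \emph{conflicted} if it receives two clauses in which it has opposite signs. If $b$ variables are conflicted, the table in Figure~\ref{fig:reduction} shows that the Nash product is
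\begin{equation}
\label{eq:product}
  2^{2n-m}\cdot 8^{m-n-b}\cdot 6^{b} \;=\; T\cdot(3/4)^{b}.
\end{equation}

$(\Rightarrow)$ Given a satisfying assignment, match each clause with a variable that supplies a true literal of it. A variable then receives only clauses containing its true literal. So it is not conflicted, and by~(a) it receives at most two clauses. By~(b) it receives at least one. Thus \eqref{eq:product} applies with $b=0$, and the Nash product is $T$.

$(\Leftarrow)$ Suppose a matching has Nash product at least $T$. The product is positive, so \eqref{eq:product} applies and forces $b=0$. Each variable therefore has the same sign in all the clauses it receives, and we give it the truth value that satisfies them. Every clause is received by some variable, so the formula is satisfied.
\end{proof}

\section{Concluding Remarks}
\label{sec:Concluding_Remarks}

Identity~\eqref{eq:product} explains why capacity $2$ is enough for hardness. A second position allows a firm to receive contradictory requests, and each contradiction costs a factor of $3/4$.

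The original construction has one feature that is not part of Theorem~\ref{thm:main} and that ours does not share: its workers use only the values $0$ and $1$. Our reduction uses the value $2$ on both sides, so it is specific to two-sided preferences.

\begin{thebibliography}{10}

\bibitem[Amanatidis et~al.(2021)]{ABF+21}
Georgios Amanatidis, Georgios Birmpas, Aris Filos-Ratsikas, Alexandros Hollender, and Alexandros~A. Voudouris.
\newblock Maximum Nash Welfare and Other Stories about EFX.
\newblock \emph{Theoretical Computer Science}, 863:69--85, 2021.

\bibitem[Caragiannis et~al.(2019)]{CKM+19}
Ioannis Caragiannis, David Kurokawa, Herv\'e Moulin, Ariel~D. Procaccia, Nisarg Shah, and Junxing Wang.
\newblock The Unreasonable Fairness of Maximum Nash Welfare.
\newblock \emph{ACM Transactions on Economics and Computation}, 7(3):1--32, 2019.

\bibitem[Ebenlendr et~al.(2014)]{EKS14}
Tom\'a\v{s} Ebenlendr, Marek Kr\v{c}\'al, and Ji\v{r}\'{\i} Sgall.
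\newblock Graph Balancing: A Special Case of Scheduling Unrelated Parallel Machines.
\newblock \emph{Algorithmica}, 68(1):62--80, 2014.

\bibitem[Fitzsimmons et~al.(2024)]{FVZ24}
Zack Fitzsimmons, Vignesh Viswanathan, and Yair Zick.
\newblock On the Hardness of Fair Allocation under Ternary Valuations.
\newblock arXiv:2403.00943, 2024.

\bibitem[Gale and Shapley(1962)]{GS62}
David Gale and Lloyd~S. Shapley.
\newblock College Admissions and the Stability of Marriage.
\newblock \emph{The American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Gokhale et~al.(2024)]{GSV+24}
Salil Gokhale, Harshul Sagar, Rohit Vaish, Vignesh Viswanathan, and Jatin Yadav.
\newblock Approximating One-Sided and Two-Sided Nash Social Welfare With Capacities.
\newblock arXiv:2411.14007, 2024.

\bibitem[Jain and Vaish(2024)]{JV24}
Pallavi Jain and Rohit Vaish.
\newblock Maximizing Nash Social Welfare under Two-Sided Preferences.
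\newblock In \emph{Proceedings of the 38th AAAI Conference on Artificial Intelligence}, 2024. Full version: arXiv:2312.09167.

\bibitem[Karp(1972)]{K72}
Richard~M. Karp.
\newblock Reducibility among Combinatorial Problems.
\newblock In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Nash(1950)]{N50}
John~F. Nash, Jr.
\newblock The Bargaining Problem.
\newblock \emph{Econometrica}, 18(2):155--162, 1950.

\bibitem[Tovey(1984)]{T84}
Craig~A. Tovey.
\newblock A Simplified NP-Complete Satisfiability Problem.
\newblock \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
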